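# Refining a Low-Precision SVD into a Near-Optimal CUR Decomposition: How Many Rows and Columns Must Be Read?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual error bounds for a CUR decomposition built from an inexact SVD contain the error of that SVD. We show that this term can be removed by reading a few rows and columns of the matrix exactly, and we determine how many are needed. Suppose that a rank-$k$ SVD has computed singular values $\hat\sigma_1\ge\dots\ge\hat\sigma_k>0$ and a known backward error bound $\phi\le\delta\hat\sigma_k$, where $\delta<1$. Let
$$N_*=k+\sum_{a=1}^k\frac{\hat\sigma_a^2}{\hat\sigma_a^2-\phi^2}.$$
For every $1\le p\le k$, an adaptive randomized algorithm reads at most $N_*+cp$ rows and columns in expectation. It returns a CUR decomposition of rank at most $k$ whose expected squared Frobenius error is within a factor $c(k/p)^c$ of optimal. The constant $c$ depends only on $\delta$, and no spectral gap is required. Conversely, for every such spectrum and $\phi>0$, any finite error factor requires $N_*-o(1)$ expected reads in the worst case as the dimensions grow. The refinement is analyzed in exact arithmetic, and $c$ is large. For $\delta<1/2$ we also give a simple DEIM-like algorithm with explicit constants, whose pivot search may be inexact.

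## 1 Introduction

A CUR decomposition approximates $A\in\mathbb R^{m\times n}$ by a product in which $C$ contains columns of $A$ and $R$ contains rows of $A$. Many methods, including DEIM-CUR [16], obtain the indices from a rank-$k$ SVD. That SVD touches the whole matrix and usually dominates the cost, so it is the natural step to run in low precision.

Thanasis and Carson [17] analyzed the consequences. If the computed SVD has error at most $\theta\sigma_{k+1}+\phi$, they bound the CUR error by this quantity times amplification factors. The SVD error is therefore a floor in the bound. For a backward stable SVD, they accordingly recommend a unit roundoff $u_S\ll\sigma_{k+1}/\sigma_1$.

For linear systems, iterative refinement removes such a floor. A CUR decomposition offers its own means of refinement, because the selected rows and columns are exact data that must be fetched anyway. Each fetched row reveals something about the error in the SVD, and this can guide the next choice. We ask whether these rows and columns suffice to recover full accuracy, with no further pass over $A$, and how many of them are needed.

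Call a row or column of $A$ a *line*, and let $N_*$ be as in the abstract. The main contributions are the following.

- **Refinement at the optimal cost.** If a known backward error bound satisfies $\phi\le\delta\hat\sigma_k$ with $\delta<1$, then $N_*+cp$ expected reads give an expected squared Frobenius error within $c(k/p)^c$ of optimal, where $c=c(\delta)$ and $1\le p\le k$ (Theorem 5.4). Thus $N_*+c$ lines give a factor polynomial in $k$, and $(1+\varepsilon)N_*+c$ lines give a factor depending only on $\varepsilon$ and $\delta$. Keeping exactly $k$ of the rows and $k$ of the columns costs a further factor $O(k)$.
- **A matching lower bound.** For every computed spectrum and every $0<\phi<\hat\sigma_k$, an algorithm with a finite error factor needs $N_*-o(1)$ expected reads on some large matrices, even if its output need not be a CUR decomposition (Theorem 6.1). For $\phi\ge\hat\sigma_k$, no number of reads independent of the dimensions suffices.
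- **A simple algorithm.** If $\delta$ and the relative error of the pivot search sum to $\delta_1<1/2$, a randomized DEIM-like method that checks each pivot against the exact row also has no error floor. For small $\delta_1$, it reads $(2+O(\delta_1))k$ lines in expectation and gives a cross approximation with expected squared error factor $(k+1)^{2+O(\delta_1)}$ (Corollary 4.2).

Section 2 reviews related work. Section 3 identifies an accurate subspace that can be evaluated one row at a time. Sections 4 and 5 give the two algorithms, and Section 6 proves the lower bound. Section 7 derives precision requirements, and Section 8 concludes.

## 2 Background and Preliminaries

### 2.1 CUR Decompositions

With exactly $k$ columns, the best possible worst-case factor in the squared Frobenius error is $k+1$ [7]. With $O(k)$ columns and rows, constant factors are attainable [3, 4]. These algorithms have full access to $A$ or to an accurate basis.

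Given an arbitrary basis, the sampling methods of Chen and Price [5] and of Dolbeault and Chkifa [9] use $O(k)$ samples and lose a constant factor against the residual *of that basis*. For a low-precision basis, this residual contains the SVD error.

The SVD refinement of Ogita and Aishima [15] uses high-precision products with the whole matrix. The work closest in aim to ours is that of Luan and Pan [14], who refine a crude approximation at sublinear cost by repeated sampled least squares. In such an iteration, the number of lines read depends on the accuracy requested. Our count does not depend on how far the optimal error lies below $\phi$.

### 2.2 Randomized Index Selection

Adaptive randomized pivoting, due to Cortinovis and Kressner [6], is a randomized alternative to DEIM. It samples a row of an orthonormal basis according to the squared row norms, eliminates it, and repeats. Section 4 uses their residual recursion.

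Rejection sampling has been used to accelerate this method [10], and Divan and Gilles [8] allow approximate probabilities in related methods. Both rely on pointwise comparisons between two distributions. An inexact SVD provides no such comparison: a row can look important and be zero, or look zero and be important.

Section 5 builds on the barrier method of Batson, Spielman and Srivastava [2] and its randomized forms [9, 13]. Its second phase uses the potential of Allen-Zhu, Liao and Orecchia [1]. Those methods compute their choices from the true vectors, whereas we see a true vector only after choosing it. The new ingredients are a weighted potential that pays for misleading choices at exactly the optimal rate, and a rescaling step that makes this accounting stable.

### 2.3 Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\langle X,Y\rangle=\operatorname{tr}X^TY$. The singular values of $A$ are $\sigma_i$, and $A_k$ is a best rank-$k$ approximation. Row $i$ of $F$ is $f_i^T$, and row $i$ of $\widehat F$ is $\hat f_i^T$.

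An algorithm knows the computed SVD and its error bound. It obtains further information only by reading lines, and each choice may depend on the lines already read. Arithmetic after the SVD is exact unless stated otherwise.

## 3 An Accurate Subspace from an Inexact SVD

Let $\widehat V\in\mathbb R^{m\times k}$ and $\widehat W\in\mathbb R^{n\times k}$ have orthonormal columns, and let $\widehat S=\operatorname{diag}(\hat\sigma_1,\dots,\hat\sigma_k)$ with $\hat\sigma_1\ge\dots\ge\hat\sigma_k>0$. We assume that
$$
\|A\widehat W-\widehat V\widehat S\|\le\phi,\qquad
\|\widehat V^TA-\widehat S\widehat W^T\|\le\phi,\qquad
\|A-\widehat V\widehat S\widehat W^T\|\le\hat\sigma_k+\phi, \tag{1}
$$
and that
$$\phi\le\delta\hat\sigma_k,\qquad \delta<1. \tag{2}$$
Condition (1) holds whenever the factors form a truncated SVD of $A+E$ with $\|E\|\le\phi$. Section 7 treats factors that are not exactly orthonormal.

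The range of $\widehat V$ may be inaccurate, but the range of $A\widehat W$ is nearly optimal.

**Lemma 3.1.** Under (1) and (2), $A\widehat W$ has rank $k$, and $G=(I-(A\widehat W)(A\widehat W)^\dagger)A$ satisfies
$$\|G\|_F\le(1-\delta)^{-4}\|A-A_k\|_F .$$

*Proof.* Complete $\widehat V$ and $\widehat W$ to orthogonal matrices, and write $A$ in these bases with a leading $k\times k$ block $A_{11}$. Then
$$
\sigma_{\min}(A_{11})\ge(1-\delta)\hat\sigma_k,\qquad \|A_{12}\|,\|A_{21}\|\le\delta\hat\sigma_k,\qquad \|A_{22}\|\le(1+\delta)\hat\sigma_k .
$$
The first inequality gives the rank. The Schur complement $\Xi=A_{22}-A_{21}A_{11}^{-1}A_{12}$ satisfies
$$\|\Xi\|\le\Big(1+\delta+\frac{\delta^2}{1-\delta}\Big)\hat\sigma_k=\frac{\hat\sigma_k}{1-\delta}\le\frac{\sigma_{\min}(A_{11})}{(1-\delta)^2}.$$
Block elimination gives
$$
B:=\begin{pmatrix}A_{11}&0\\0&\Xi\end{pmatrix}
=\begin{pmatrix}I&0\\-A_{21}A_{11}^{-1}&I\end{pmatrix}A\begin{pmatrix}I&-A_{11}^{-1}A_{12}\\0&I\end{pmatrix},
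$$
and both triangular factors have norm at most $(1-\delta)^{-1}$. Hence, for every $i$,
$$
(1-\delta)^2\sigma_i(\Xi)\le\min\{\sigma_{\min}(A_{11}),\sigma_i(\Xi)\}\le\sigma_{k+i}(B)\le(1-\delta)^{-2}\sigma_{k+i}.
$$
The columns of $A-\operatorname{diag}(0,\Xi)$ lie in the span of the first block column, which represents $A\widehat W$. Therefore $\|G\|_F\le\|\Xi\|_F$. ∎

Forming $A\widehat W$ would require all of $A$, but each of its rows requires only one row of $A$. We will therefore select indices for $A\widehat W$, using $\widehat V$ to decide where to look. The following standard estimate converts row weights into an error bound.

**Lemma 3.2.** Let $\Omega\succeq0$ be diagonal with $F^T\Omega F\succeq I$. For any $B$, put $X=(F^T\Omega F)^{-1}F^T\Omega B$ and $B_\perp=(I-FF^\dagger)B$. Then
$$\|B-FX\|_F^2\le\|B_\perp\|_F^2+\|F\|^2\|\Omega^{1/2}B_\perp\|_F^2 .$$

*Proof.* We have $B-FX=B_\perp-F(\Omega^{1/2}F)^\dagger\Omega^{1/2}B_\perp$. The two terms are orthogonal, and $\|(\Omega^{1/2}F)^\dagger\|\le1$. ∎

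## 4 Index Selection with Verified Pivots

In this section, $F$ is any matrix with $\|F-\widehat V\|\le\delta$ whose rows can be read individually. The application is $F=A\widehat W\widehat S^{-1}$.

> **Algorithm 1 (verified pivoting).** Start with $\mathcal I=\emptyset$. For $d=k,k-1,\dots,1$:
>
> 1. Let $Z\in\mathbb R^{k\times d}$ be an orthonormal basis of the null space of $F(\mathcal I,:)$.
> 2. Compute $Y\approx\widehat VZ$, possibly in low precision, and set $x_i=\|Y(i,:)\|$.
> 3. Draw $i$ with probability $x_i^2/\|x\|^2$. Read $f_i$ and set $y_i=\|Z^Tf_i\|$.
> 4. With probability $\min\{1,y_i^2/x_i^2\}$, add $i$ to $\mathcal I$. Otherwise return to step 3.

**Theorem 4.1.** Suppose that step 2 always satisfies $\|Y-\widehat VZ\|_F\le\delta_D\sqrt d$, and that $\delta_1=\delta+\delta_D<1/2$. Put
$$\beta=\Big(\frac{1+\delta_1}{1-2\delta_1}\Big)^2 .$$
Algorithm 1 reads at most $\beta k$ rows in expectation and returns $k$ indices with $F(\mathcal I,:)$ invertible. For every fixed matrix $B$ with $m$ rows,
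$$\mathbb E\|B-FF(\mathcal I,:)^{-1}B(\mathcal I,:)\|_F^2\le(k+1)^\beta\,\|(I-FF^\dagger)B\|_F^2 .$$

*Proof.* Fix a stage $d$. Define $y_i=\|Z^Tf_i\|$ for all $i$, and let $z_i=\min\{x_i,y_i\}$. Then
$$\|x-y\|\le\delta_1\sqrt d,\qquad \|x\|\le(1+\delta_1)\sqrt d,\qquad \|z\|\ge\|y\|-\|x-y\|\ge(1-2\delta_1)\sqrt d .$$
Each trial is accepted with probability $\|z\|^2/\|x\|^2\ge1/\beta$, which gives the count. An accepted row has $y_i>0$, so it increases the rank.

Let $K$ be the orthogonal projector onto the range of $FZ$. Since $\|FZ\|\le1+\delta_1$, we have $y_i^2\le(1+\delta_1)^2K_{ii}$. The accepted index therefore equals $i$ with probability
$$z_i^2/\|z\|^2\le\beta K_{ii}/d. \tag{3}$$

Following [6], start from $E=(I-FF^\dagger)B$, and when $i$ is accepted replace $E$ by
$$E'=E-Ke_ie_i^TE/K_{ii}.$$
The projector becomes $K-Ke_ie_i^TK/K_{ii}$. By induction, $KE=0$, $E(\mathcal I,:)=0$, and the columns of $B-E$ lie in the range of $F$. The final $E$ is thus the interpolation error.

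Since $KE=0$, we have $\|E'\|_F^2=\|E\|_F^2+\|e_i^TE\|^2/K_{ii}$. By (3), the conditional expectation of this quantity is at most
$$(1+\beta/d)\|E\|_F^2\le(1+1/d)^\beta\|E\|_F^2.$$
The product of these factors over $d$ is $(k+1)^\beta$. ∎

For $\delta_1=0$, Algorithm 1 is adaptive randomized pivoting, and we recover the bound of [6].

**Corollary 4.2.** Assume (1), (2) and the hypotheses on $\delta_D$ in Theorem 4.1. With at most $(1+\beta)k$ expected reads, one obtains $k$ rows $\mathcal I$ and $k$ columns $\mathcal J$ such that
$$\mathbb E\|A-A(:,\mathcal J)A(\mathcal I,\mathcal J)^{-1}A(\mathcal I,:)\|_F^2\le\frac{(k+1)^{1+\beta}}{(1-\delta)^8}\|A-A_k\|_F^2 .$$

*Proof.* Apply Theorem 4.1 with $F=A\widehat W\widehat S^{-1}$ and $B=A$. The matrix $R=A(\mathcal I,:)$ has rank $k$, and $\mathbb E\|A(I-R^\dagger R)\|_F^2\le(k+1)^\beta\|G\|_F^2$. Its row space is known exactly. Apply the theorem again, with $\delta_1=0$ and $B=A^T$, to an orthonormal basis of that space. This selects $k$ columns and costs a factor $k+1$. Lemma 3.1 completes the proof. ∎

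For example, $\delta_1=0.01$ gives $\beta<1.063$ for all $k$, $m$ and $n$.

## 5 Index Selection with the Optimal Number of Reads

We now treat all $\delta<1$ and obtain the sharp count. Define
$$
F=A\widehat W(\widehat S^2-\phi^2I)^{-1/2},\qquad
\widehat F=\widehat V\widehat S(\widehat S^2-\phi^2I)^{-1/2},\qquad H=\widehat F^T\widehat F. \tag{4}
$$
Then $N_*=k+\operatorname{tr}H$. With $h=(1-\delta^2)^{-1}$, conditions (1) and (2) give
$$(F-\widehat F)^T(F-\widehat F)\preceq H-I,\qquad \|H\|\le h. \tag{5}$$
The three lemmas below use only (5) and $H=\widehat F^T\widehat F$. These imply $H\succeq I$, $h\ge1$, $\|F\|\le2\sqrt h$, and
$$2\langle FX,\widehat FX\rangle\ge\|FX\|_F^2+\|X\|_F^2\quad\text{for every }X. \tag{6}$$

The algorithm maintains a diagonal weight matrix $\Omega$ supported on the rows read. The quantities
$$M=F^T\Omega F,\qquad P=(I+M)^{-1},\qquad D=\operatorname{tr}(HP)$$
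always refer to the current $\Omega$, and they can be computed from those rows. Roughly, $P$ projects onto the directions not yet measured, and $D$ is the expected cost of measuring them. The parameters are
$$q=72h^2,\qquad b\ge16q^2,\qquad D_0=\operatorname{tr}H,\qquad \nu=\frac{b^2}{4hD_0}.$$

> **Algorithm 2 (guided row sampling).** Start with $\Omega=0$.
>
> *Phase 1.* While $D>b$:
>
> 1. Replace $\Omega$ by $(1+q/D)\Omega$.
> 2. Let $Z\in\mathbb R^{k\times d}$ be an orthonormal basis for the eigenspaces of $M$ with eigenvalues at most $1$.
> 3. If $d\ge1$, let $d\pi_i$ be the $i$th diagonal entry of the orthogonal projector onto the range of $\widehat FZ$. Draw $i$ from $\pi$, read $f_i$, and add $1/(\nu\pi_i)$ to $\Omega_{ii}$.
>
> *Phase 2.* While $\lambda_{\min}(M)<1$:
>
> 4. Find $\ell<\lambda_{\min}(M)$ such that $L=(M-\ell I)^{-1}$ satisfies $\|L\|_F^2=b$.
> 5. Draw $i$ with probability $\pi_i=\|L\hat f_i\|^2/\|\widehat FL\|_F^2$, read $f_i$, and add $1/(b\pi_i)$ to $\Omega_{ii}$.

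### 5.1 The First Phase

By the Sherman–Morrison formula, step 3 lowers $D$ by
$$g_i=\frac{\|H^{1/2}Pf_i\|^2}{\nu\pi_i+f_i^TPf_i}. \tag{7}$$
The main estimate says that this averages at least one, apart from a loss proportional to $\nu$ and to the distance of $P$ from a projector.

**Lemma 5.1.** Let $P\succeq0$ and $\nu\ge0$, and let $Z$ have $d\ge1$ orthonormal columns. Define $\pi$ as in step 3 and $g_i$ by (7), with $0/0=0$. Then
$$\sum_i\pi_ig_i\ge1-\frac{8h\|P-ZZ^T\|_*+\nu}{d}.$$

*Proof.* Put $H_Z=Z^THZ$. The matrices
$$Q_1=\widehat FZH_Z^{-1/2},\qquad Q_2=H^{1/2}ZH_Z^{-1/2}$$
have orthonormal columns. If $u_i^T$ is row $i$ of $Q_1$, then $d\pi_i=\|u_i\|^2$. Let $y_i$ be the denominator in (7). The inequality $x^2/y\ge2x-y$ and Cauchy–Schwarz give
$$d\pi_ig_i\ge2u_i^TQ_2^TH^{1/2}Pf_i-y_i .$$
This also holds when $y_i=0$, because then $Pf_i=0$. Summing over $i$,
$$d\sum_i\pi_ig_i\ge\operatorname{tr}(PB)-\nu,\qquad B=2F^TQ_1Q_2^TH^{1/2}-F^TF .$$
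We have $\|B\|\le8h$ and $Q_1Q_2^TH^{1/2}Z=\widehat FZ$. By (6),
$$\operatorname{tr}(ZZ^TB)=2\langle FZ,\widehat FZ\rangle-\|FZ\|_F^2\ge d .$$
Finally, $|\operatorname{tr}((P-ZZ^T)B)|\le8h\|P-ZZ^T\|_*$. ∎

The nuclear norm term comes from directions that have been only partly measured. Rescaling the weights makes progress on exactly those directions, without reading a row.

**Lemma 5.2.** Phase 1 reads at most $D_0$ rows in expectation. At its end,
$$\mathbb E\,\Omega\preceq h(2D_0/b)^{8q+2}I .$$

*Proof.* We may assume $D_0>b$. Consider an iteration that begins with the value $D>b$, and put $\eta=q/D\le1$. Primes denote values after step 1. Since $P/(1+\eta)\preceq P'\preceq P$,
$$D'\ge D/2,\qquad 0\le D-D'\le q .$$
Let $s=\|P'-ZZ^T\|_*$.

*Progress from rescaling.* An eigenvalue $\mu$ of $M'$ contributes $\min\{1,\mu\}/(1+\mu)$ to $s$. The corresponding eigenvalue of $P-P'$ is
$$\frac{\eta\mu}{(1+\eta+\mu)(1+\mu)}\ge\frac\eta4\cdot\frac{\min\{1,\mu\}}{1+\mu}.$$
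Since $H\succeq I$,
$$D-D'\ge\eta s/4=18h^2s/D. \tag{8}$$

*Progress from reading.* Let $g\ge0$ be the decrease in step 3, with $g=0$ if $d=0$. Then
$$\mathbb Eg\ge\frac{d-8hs-\nu}{d+s}.$$
This follows from Lemma 5.1 when the numerator is positive, and is trivial otherwise. Also $D/2\le D'\le h(d+s)$, so
$$\mathbb Eg\ge1-\frac{9hs+\nu}{d+s}\ge1-\frac{18h^2s+2h\nu}{D}. \tag{9}$$

Let $\xi=D-D'+g$ be the total decrease. The terms containing $s$ cancel when (8) and (9) are added. Moreover, $g\le h$ by (7). Conditionally on the past, we therefore have
$$\mathbb E\xi\ge1-\frac{2h\nu}{b}=1-\frac b{2D_0}\ge\frac12,\qquad 0\le\xi\le2q. \tag{10}$$

*Number of iterations.* Let $T$ be the number of iterations, and let $D_t$ and $\Omega_t$ be the values after $t$ of them. For all $t\le T$, we have $D_t\ge b-2q\ge b/2$. Summing (10) up to $\min\{T,t\}$ and letting $t\to\infty$ gives
$$\Big(1-\frac b{2D_0}\Big)\mathbb ET\le D_0-\frac b2 .$$
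Thus $\mathbb ET\le D_0$.

*Size of the weights.* Put $r=8q$. By (10) and the choice of $b$, we have $r\xi/D\le1$. Using $e^{-x}\le1-x/2$ on $[0,1]$,
$$\mathbb E(1-\xi/D)^r\le1-\frac{r\,\mathbb E\xi}{2D}\le1-2\eta .$$
The matrix added in step 3 has conditional expectation at most $I/\nu$, and $D_{t+1}\le D_0$. On the event $t<T$, it follows that
$$
\mathbb E[D_{t+1}^r\Omega_{t+1}\mid\text{past}]
\preceq(1+\eta)(1-2\eta)D_t^r\Omega_t+\frac{D_0^r}{\nu}I
\preceq D_t^r\Omega_t+\frac{D_0^r}{\nu}I .
$$
Summation and Fatou's lemma give $\mathbb E[D_T^r\Omega_T]\preceq(D_0^{r+1}/\nu)I$. Now use $D_T\ge b/2$ and $D_0/\nu=h(2D_0/b)^2$. ∎

### 5.2 The Second Phase

**Lemma 5.3.** Phase 2 reads at most $208h^2b$ rows in expectation and ends almost surely with $F^T\Omega F\succeq I$. The matrix it adds to $\Omega$ has expectation at most $208h^2I$.

*Proof.* Define
$$\Psi(M)=\max_{\ell<\lambda_{\min}(M)}\Big\{\ell-\frac1b\operatorname{tr}(M-\ell I)^{-1}\Big\}.$$
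The expression is strictly concave in $\ell$, and its maximizer is the value chosen in step 4. The function $\Psi$ increases with $M$.

On entry, $\operatorname{tr}(I+M)^{-1}\le D\le b$, so the choice $\ell=-1$ shows that $\Psi\ge-2$. At the start of every iteration we therefore have
$$-2\le\Psi<\ell<1,\qquad \operatorname{tr}L=b(\ell-\Psi)\le3b .$$
Keeping $\ell$ fixed shows that step 5 increases $\Psi$ by at least
$$\zeta=\frac1b\cdot\frac{\|Lf_i\|^2}{b\pi_i+f_i^TLf_i},\qquad 0\le\zeta\le\frac{\|L\|}{b}\le1 .$$
The values of $\zeta$ thus sum to at most $4$ over the whole phase.

By (6),
$$\sum_i\sqrt{\pi_i}\,\|Lf_i\|\ge\frac{\langle\widehat FL,FL\rangle}{\|\widehat FL\|_F}\ge\frac{\|L\|_F}{2\sqrt h}=\sqrt{\frac b{4h}} .$$
In addition, $\sum_i(b\pi_i+f_i^TLf_i)\le b+4h\operatorname{tr}L\le13hb$. Cauchy–Schwarz gives
$$\mathbb E[\zeta\mid\text{past}]\ge\frac1b\cdot\frac{b/(4h)}{13hb}=\frac1{52h^2b}.$$
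The expected number of iterations is therefore at most $208h^2b$. Each iteration adds a matrix with conditional expectation at most $I/b$. ∎

### 5.3 The Refined CUR Decomposition

**Theorem 5.4.** For every $0\le\delta<1$ there is a constant $c$ with the following property. Suppose that (1) and (2) hold with $\phi$ known, and let $1\le p\le k$. A randomized algorithm reads at most
$$N_*+cp=k+\sum_{a=1}^k\frac{\hat\sigma_a^2}{\hat\sigma_a^2-\phi^2}+cp$$
lines of $A$ in expectation and computes both of the following.

**(a)** A decomposition $CUR$ of rank at most $k$, formed from the lines read, with
$$\mathbb E\|A-CUR\|_F^2\le c\,(k/p)^c\,\|A-A_k\|_F^2 .$$

**(b)** A decomposition $C_0U_0R_0$, using exactly $k$ of those columns and $k$ of those rows, with
$$\mathbb E\|A-C_0U_0R_0\|_F^2\le c\,k\,(k/p)^c\,\|A-A_k\|_F^2 .$$

*Proof.* Run Algorithm 2 on (4) with $b=16q^2p$. Since $D_0\le hk$, we have $2D_0/b\le k/p$. By Lemmas 5.2 and 5.3, at most $\operatorname{tr}H+208h^2b$ rows are read in expectation, and
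$$F^T\Omega F\succeq I,\qquad \mathbb E\,\Omega\preceq\omega I,\qquad \omega=209h^2(k/p)^{8q+2}.$$
The matrix $X=(F^T\Omega F)^{-1}F^T\Omega A$ is computed from the rows read. It has rank $k$, since $X\widehat W(\widehat S^2-\phi^2I)^{-1/2}=I$.

Let $W'$ be an orthonormal basis of the range of $X^T$, and put $G'=A(I-W'W'^T)$. By Lemma 3.2,
$$\mathbb E\|G'\|_F^2\le\mathbb E\|A-FX\|_F^2\le(1+4h\omega)\|G\|_F^2. \tag{11}$$

Run Algorithm 2 again, with the same $h$ and $b$ and with both $F$ and $\widehat F$ replaced by $W'$. Condition (5) holds with $H=I$. Conditionally on the first run, the resulting weights satisfy $\mathbb E\,\Omega'\preceq\omega I$, and their expected support size is at most $k+208h^2b$. Read the corresponding columns and set
$$\widetilde A=A\Omega'W'(W'^T\Omega'W')^{-1}W'^T .$$
This matrix has rank at most $k$. Its columns lie in the span of the columns read, and its rows lie in the span of the rows read. Hence $\widetilde A=CUR$ with $U=C^\dagger\widetilde AR^\dagger$. Lemma 3.2, applied to $A^T$, gives
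$$\mathbb E\|A-\widetilde A\|_F^2\le(1+\omega)(1+4h\omega)\|G\|_F^2. \tag{12}$$
The expected number of lines is at most $N_*+416h^2b$. Together with Lemma 3.1, this proves the count and (a).

For (b), run Algorithm 1 with $\delta_1=0$ on an orthonormal basis of the known matrix $\Omega^{1/2}F$. It returns $k$ indices $\mathcal I$ in the support of $\Omega$. Let $R_0=A(\mathcal I,:)$ and $K=F(\mathcal I,:)^{-1}G(\mathcal I,:)$. Conditionally on $\Omega$, Theorem 4.1 with $B=\Omega^{1/2}G$ gives
$$\mathbb E\|\Omega^{1/2}(G-FK)\|_F^2\le(k+1)\|\Omega^{1/2}G\|_F^2 .$$
Since $\|K\|_F\le\|\Omega^{1/2}FK\|_F$, averaging over $\Omega$ yields $\mathbb E\|K\|_F^2\le2(k+2)\omega\|G\|_F^2$. Also $A-FF(\mathcal I,:)^{-1}R_0=G-FK$, so
$$\mathbb E\|A(I-R_0^\dagger R_0)\|_F^2\le\big(1+8h(k+2)\omega\big)\|G\|_F^2 .$$
The same argument with $\Omega'^{1/2}W'$ selects $C_0$ and gives
$$\mathbb E\|(I-C_0C_0^\dagger)A\|_F^2\le\big(1+2(k+2)\omega\big)\,\mathbb E\|G'\|_F^2 .$$
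Set $U_0=C_0^\dagger\widetilde AR_0^\dagger$, which requires no further reads. The three terms in
$$A-C_0U_0R_0=(I-C_0C_0^\dagger)A+C_0C_0^\dagger A(I-R_0^\dagger R_0)+C_0C_0^\dagger(A-\widetilde A)R_0^\dagger R_0$$
are mutually orthogonal. The last two bounds, together with (11), (12) and Lemma 3.1, prove (b). ∎

**Remark 5.5.** For $0<\varepsilon\le1$, take $c\ge1$ and $p=\max\{1,\varepsilon k/c\}$. The count is then at most $(1+\varepsilon)N_*+c$, and the factor in (a) is at most $c(c/\varepsilon)^c$. The factor in (b) is then of order $k$, which is optimal even with full access to $A$ [7, Proposition 3.3].

The constants obtained here are very large. Algorithm 2 establishes the threshold, while Algorithm 1 is the more plausible one to implement.

## 6 A Matching Lower Bound

If $A$ has rank $k$, any finite factor in the expected error forces the output to equal $A$ almost surely. It therefore suffices to bound the cost of exact recovery.

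**Theorem 6.1.** Fix $\hat\sigma_1\ge\dots\ge\hat\sigma_k>\phi>0$, $0<\alpha\le1$ and $\varepsilon>0$. For all sufficiently large $t$, there are $\widehat V,\widehat W\in\mathbb R^{kt\times k}$ with orthonormal columns for which the following holds. Suppose that an adaptive randomized algorithm outputs $A$ with probability at least $\alpha$ for every rank-$k$ matrix satisfying $\|A-\widehat V\widehat S\widehat W^T\|\le\phi$. Then, on some such matrix, it reads at least $\alpha N_*-\varepsilon$ lines in expectation.

*Proof.* Let $e=t^{-1/2}(1,\dots,1)^T\in\mathbb R^t$, and let $\widehat V=\widehat W$ be block diagonal with $k$ blocks equal to $e$. Put $\delta_a=\phi/\hat\sigma_a$ and $z_a=\lfloor\delta_a^2t\rfloor$. Let $v_a$ and $w_a$ be the normalized indicator vectors of independent, uniformly random subsets of $\{1,\dots,t\}$ of size $t-z_a$. Define
$$A=\operatorname{diag}(\hat\sigma_1v_1w_1^T,\dots,\hat\sigma_kv_kw_k^T).$$
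Both $v_a$ and $w_a$ make an angle $\vartheta_a$ with $e$, where $\sin^2\vartheta_a=z_a/t$. In suitable orthonormal bases, the nonzero part of $v_aw_a^T-ee^T$ is
$$\sin\vartheta_a\begin{pmatrix}\sin\vartheta_a&-\cos\vartheta_a\\-\cos\vartheta_a&-\sin\vartheta_a\end{pmatrix}.$$
Its norm is $\sin\vartheta_a\le\delta_a$, so every realization of $A$ is admissible.

We may assume that the algorithm reads at most $N_*$ lines on average over this distribution. Stop it after $t_0$ lines, where $t_0$ is fixed. By Markov's inequality, it still succeeds with probability at least $\alpha-N_*/t_0$. Below, $o(1)$ refers to $t\to\infty$ and is uniform over algorithms.

Let $\mathcal E_a$ be the event that the stopped algorithm reads both a nonzero row and a nonzero column of block $a$. If it reads no nonzero column of that block, it learns at most $t_0$ membership facts about the support of $v_a$. Conditionally on everything read, that support is uniform among the subsets consistent with these facts. The number of such subsets tends to infinity, so the output is correct with conditional probability $o(1)$. The same argument applies to rows and $w_a$. Hence
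$$\Pr(\mathcal E_a)\ge\alpha-N_*/t_0-o(1).$$

Let $T_a$ count the lines read in block $a$ up to and including the first nonzero one, or all of them if none is nonzero. Each of these reads is nonzero with conditional probability at most
$$\frac{t-z_a}{t-t_0}=1-\delta_a^2+o(1).$$
Therefore $\Pr(\mathcal E_a)\le(1-\delta_a^2+o(1))\,\mathbb ET_a$. On $\mathcal E_a$, at least one further line of the block is read. The expected total is thus at least
$$\sum_{a=1}^k\Big(1+\frac1{1-\delta_a^2}\Big)\Pr(\mathcal E_a)-o(1)\ge\Big(\alpha-\frac{N_*}{t_0}\Big)N_*-o(1).$$
Choose $t_0$ large and then $t$ large. Some realization of $A$ costs at least the average. ∎

**Remark 6.2.** For matrices of rank $k$, the count $N_*$ is attained with no additive term. Let $Z$ span the null space of the rows of $F$ read so far, and sample as in step 3 of Algorithm 2. Lemma 5.1, with $P=ZZ^T$ and $\nu=0$, shows that each read lowers $\operatorname{tr}(HP)$ by at least one in expectation. After at most $\operatorname{tr}H$ expected reads, the rows span the row space of $A$. Then $k$ suitable columns determine $A$.

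**Remark 6.3.** The condition $\phi<\hat\sigma_k$ cannot be dropped. If $\phi\ge\hat\sigma_k$, apply Theorem 6.1 with smaller error levels increasing to $\hat\sigma_k$. The resulting lower bounds tend to infinity.

## 7 Application to Specific SVD Algorithms

### 7.1 Backward Stable SVD

Consider the error model for LAPACK's `GESVD` used in [17, Section 5.1]. The computed singular values are exact for $A+E$ with $\|E\|\le\epsilon\|A\|$. The computed singular vector matrices lie within $\epsilon$ of exact ones for $A+E$. Here $\epsilon=\rho(m,n)u_S$ for a modestly growing function $\rho$.

Replace the leading $k$ computed vectors on each side by the nearest matrix with orthonormal columns. The results lie within $2\epsilon$ of the exact vectors. If $\epsilon\le1/4$, then $\|A\|\le\frac43\hat\sigma_1$, and the triangle inequality gives (1) with $\phi=6\epsilon\hat\sigma_1$. Theorem 5.4 therefore applies whenever
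$$u_S\le\frac{\delta}{6\rho(m,n)}\cdot\frac{\hat\sigma_k}{\hat\sigma_1}. \tag{13}$$

The guideline in [17] involves the first discarded singular value, whereas (13) involves the last retained one. The two are comparable when $\sigma_{k+1}\approx\sigma_k$. As $A$ approaches a matrix of rank $k$, the former demands unbounded precision and (13) does not.

### 7.2 Randomized and Iterative SVD

Suppose that a method returns a rank-$k$ matrix $\widehat A$ with $\|A-\widehat A\|\le\phi<\sigma_k(\widehat A)$. The SVD of $\widehat A$ then satisfies (1) and (2), whether the error comes from rounding, sketching or early termination. This route does require $\sigma_{k+1}\le\phi$.

For Lanczos methods, (1) can be used directly. Its first two inequalities are residual tests, and the third requires that no large singular value has been missed.

### 7.3 Precision of the Pivot Search

Suppose that step 2 of Algorithm 1 rounds its inputs and forms $\widehat VZ$ with unit roundoff $u_D$. Barring underflow and overflow, the standard matrix product bound [12, Chapter 3] permits
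$$\delta_D=\sqrt k\,\frac{(k+2)u_D}{1-(k+2)u_D}.$$
For fixed $\delta<1/2$, it is thus enough that $u_D$ be a small multiple of $k^{-3/2}$. This condition involves neither $m$ nor the singular values. The sufficient condition for DEIM in [17, Lemma 4.1] contains the factor $2^k\sqrt{mk}$. That lemma rounds the entire elimination, whereas here the pivot rows, the small matrix $Z$ and the sampling are handled exactly.

## 8 Conclusion

An SVD whose backward error is below its $k$th computed singular value contains enough information to locate a near-optimal CUR decomposition, however small the optimal error is. In the worst case, direction $a$ costs $(1-\phi^2/\hat\sigma_a^2)^{-1}$ expected reads to find and one more to complete. For fixed $\delta<1$, an additive constant above this total gives a polynomial error factor, and an arbitrarily small proportional excess gives a constant factor.

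The guarantees are in expectation and in the Frobenius norm, and we report no numerical experiments. We have not determined the best exponent of $k/p$ in Theorem 5.4. We have also not analyzed rounding errors in the refinement itself or in applying the core matrix. Doing so would give a complete mixed-precision analysis of the kind surveyed in [11].
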